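# Optimal Interval Certifications for Random Multilayered Perceptrons via Gradient Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *sound interval certification* is an axis-aligned box that contains an input $\mathbf x$ and on which a classifier is constant. A verifier can produce *maximal* certifications, but *maximum* ones are intractable in the worst case. We determine how large they typically are, for ReLU multilayered perceptrons (MLPs) with Gaussian weights, any fixed depth, input dimension $d$, width $m$ and $k$ classes. The best sound $\ell_\infty$-sphere has radius of order $d^{-1/2}$. For two classes, general intervals improve the minimum edge length by a factor of order exactly $\min\{m^{1/4},d^{2/7}\}$. For three or more classes, they improve it only by a constant. The geometric mean of the edges improves by at least the order $\min\{m,d\}^{1/k}$, and this is tight for $m\ge d$. None of these bounds loses a logarithm. They are attained with one Jacobian evaluation and $O(\log\log d)$ verifier calls. We also show that polyhedral certifications avoid the loss caused by additional classes, and that complete interval certifications are typically trivial.

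## 1 Introduction

Neural networks can change their prediction under very small perturbations of the input [8]. A robustness certification excludes this behaviour on a region around an input $\mathbf x$, traditionally an $\ell_\infty$-sphere. A sphere must stop at the nearest adversarial example, so several works certify boxes with unequal sides [13], or boxes not centered at $\mathbf x$ [9,12].

Papamichail, Varsos, Flouris and Marques-Silva [16] organize these boxes, or *intervals*, in a lattice. They compute maximal sound intervals with about $d$ verifier calls or more, and give worst-case intractability results for maximum ones. Verification itself is already NP-hard [10]. In their experiments, general intervals roughly double the minimum edge length of spheres. A maximal interval can be far from maximum, so this factor could reflect either the networks or the algorithms. Two questions follow. *How much larger than the best sphere is the best interval? Can it be found on networks that were not built to be hard?*

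We study both questions on MLPs with Gaussian weights, the standard average-case model for adversarial examples. Earlier work on this model concerns the distance to the decision boundary. Adversarial examples exist at relative distance about $d^{-1/2}$ [5,4,2,15], and at infinite width this is optimal up to logarithms [6]. These results do not determine the size of an interval, which can extend far away from the boundary on one side. To our knowledge, the order of the optimal interval was not known even for one hidden layer.

Tbl. 1 summarizes our results. The main one concerns the minimum edge length, the principal objective of [16]. With two classes, the advantage over spheres grows as $m^{1/4}$ until $m=d^{8/7}$ and then saturates, at edge length $d^{-3/14}$. A third class reduces the advantage to a constant.

| Certification | Objective | Classes | Optimum divided by $d^{-1/2}$ | Matching upper bound |
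|---|---|---|---|---|
| Sphere (cf. [2,6]) | radius | $k\ge2$ | $1$ | all widths |
| Interval | minimum edge | $k=2$ | $\min\{m^{1/4},d^{2/7}\}$ | all widths |
| Interval | minimum edge | $k\ge3$ | $1$ | all widths |
| Interval | volume$^{1/d}$ | $k\ge2$ | $\min\{m,d\}^{1/k}$ | $m\ge d$ |
| Interval | perimeter$/d$ | $k\ge2$ | $\min\{m,d\}^{1/2}$ | $m\ge d$ |
| Polytope | volume$^{1/d}$ | $k\ge2$ | $\min\{m,d\}^{1/2}$ | $m\ge d$ |

*Table 1. Optimal sound certifications of random MLPs, up to constant factors. The lower bounds hold for all large $d$ and $m$.*

Two ideas in our proofs come from earlier work. Conditioning a Gaussian matrix on the gradient is the method of Montanari and Wu [15]. Controlling the nonlinearity through the neurons that change sign is standard [1,2,4], and an exponent $4/3$ arises in this way in [1]. Our new ingredients are a linearization bound in terms of the Gaussian complexity of the perturbation set, and a construction that defeats all $2^d$ orientations of a cube at once.

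**Outline.** Sec. 2 fixes the model. Sec. 3 develops the linearization bound, and Sec. 4 determines the optimal certifications. Sec. 5 gives the algorithm. Proofs are in Appendix A.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$, applied coordinatewise to vectors. The norm $\|\cdot\|$ is the Euclidean or operator norm. A *Gaussian* vector or matrix has independent $N(0,1)$ entries.

*Interval Certifications.* The universe is $\mathbb F=[0,1]^d$, and $\mathbf x\in[1/4,3/4]^d$ is a fixed input with predicted class $c$. An interval $I$ with $\mathbf x\in I\subseteq\mathbb F$ is *sound* if all its points have class $c$. It is *complete* if it contains every point of $\mathbb F$ of class $c$.

As in [16], $\alpha(I)$, $v(I)$ and $\pi(I)$ are the minimum, the product and the sum of the edge lengths. Their suprema over sound intervals are $\alpha^*,v^*,\pi^*$. The supremal radius of a sound $\ell_\infty$-sphere centered at $\mathbf x$ is $\rho^*$. For a sign $s$, we write $s[a,b]=\{st:a\le t\le b\}$.

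*Random MLPs.* The MLP has $L\ge1$ hidden ReLU layers of width $m$, a linear layer with $k$ outputs, independent Gaussian weight matrices and no biases. It predicts the class with the largest output. Rescaling a layer does not affect the prediction, so the choice of variance is immaterial. We fix $L,k$ and put
$$n=\min\{d,m\},\qquad g=\min\{m^{1/4},d^{2/7}\}.$$
Throughout, $n$ is large, and no relation between $d$ and $m$ is assumed unless stated.

*Normalization.* Given a unit *base point* $e$, we rescale the MLP recursively. With no hidden layer, $F(y)=Wy$. Otherwise, let $W$ be the first weight matrix and set
$$z=We,\quad \nu=\|z_+\|,\quad e'=z_+/\nu,\quad F(y)=F'\big((Wy)_+/\nu\big),$$
where $F'$ is the remaining MLP, normalized at $e'$. We write $P=I-ee^\top$.

Let $\mathcal E$ be the event that $\nu\ge\sqrt m/2$ in every hidden layer. Its probability tends to $1$, and we work on it throughout. On $\mathcal E$, the output $F(e)$ coincides with a Gaussian vector.

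For the given MLP we take $e=\mathbf x/\|\mathbf x\|$. The class of $\mathbf x+\|\mathbf x\|h$ is then determined by $F(e+h)$, and we call $h$ a *normalized* perturbation. Note that $\sqrt d/4\le\|\mathbf x\|\le\sqrt d$ and $|e_i|\le3/\sqrt d$.

*Asymptotic Notation.* We write $X=\Theta_P(Y)$ if, for every $\varepsilon>0$, there are $C_\varepsilon,n_\varepsilon$ depending only on $\varepsilon,L,k$ such that
$$\Pr[Y/C_\varepsilon\le X\le C_\varepsilon Y]\ge1-\varepsilon\qquad\text{whenever }n\ge n_\varepsilon.$$
The one-sided versions are $O_P$ and $\Omega_P$. "With high probability" (w.h.p.) refers to $n\to\infty$. The positive constants $C,c_0$, and those hidden in $\lesssim$, depend only on $L,k$ and may change between occurrences.

For nonnegative random variables, $X\prec Y$ means
$$\Pr[\mathcal E\text{ and }X>\lambda Y]\le C\lambda^{-c_0}\quad\text{for all }\lambda>0.$$
This relation is transitive and respects sums, products and fixed positive powers. By Markov's inequality, $X$ is $\prec$ any of its conditional expectations. We also use the following rule, which follows from a union bound.

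(R) If $Z\prec1$, and $X\mathbf 1[Z\le\lambda]\prec\lambda^CY$ uniformly in $\lambda\ge1$, then $X\prec Y$.

*Gaussian Complexity.* For a compact set $K$, let $\operatorname{rad}(K)=\sup_{h\in K}\|h\|$ and $w(K)=\mathbb E\sup_{h\in K}|\langle\gamma,h\rangle|$, with $\gamma$ Gaussian. We have $\operatorname{rad}(K)\le2w(K)$ and $w(PK)\le w(K)$. We use three published tools.

**(T1)** *Contraction* [11, Th. 4.12 and Cor. 3.17]. Let the $\epsilon_j$ be independent uniform signs, or independent standard Gaussians. If $\Phi_j$ is $b_j$-Lipschitz and $\Phi_j(0)=0$, then for every bounded set $T$,
$$\mathbb E\sup_{t\in T}\Big|\sum_j\epsilon_j\Phi_j(t_j)\Big|\lesssim\mathbb E\sup_{t\in T}\Big|\sum_j\epsilon_jb_jt_j\Big|.$$

**(T2)** *Chevet's inequality* [17, Sec. 8.7]. If $W$ is Gaussian with $m$ rows, then $\mathbb E\sup_{h\in K}\|Wh\|\lesssim w(K)+\sqrt m\operatorname{rad}(K)$.

**(T3)** *Quadratic processes* [7,3]. Let $X_1,\dots,X_M$ be i.i.d. Suppose that $0\in K$, $f_0=0$, and $\|f_h(X_1)-f_{h'}(X_1)\|_{\psi_2}\lesssim\|h-h'\|$ on $K$, where $\psi_2$ is the subgaussian norm. Then
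$$\mathbb E\sup_{h\in K}\Big|\sum_j\big(f_h^2(X_j)-\mathbb Ef_h^2\big)\Big|\lesssim w(K)^2+\sqrt M\operatorname{rad}(K)\,w(K).$$
This is the integrated form of [14, Th. 1.12], with the $\gamma_2$-functional bounded by the majorizing measure theorem [14, Th. 1.3].

## 3 Uniform Linearization of Random MLPs

In this section, the input dimension and the unit base point are arbitrary. Our intervals will depend on the gradient, so we first separate the gradient from the remaining randomness. The Jacobian $\nabla F(e)$ has one column per output.

**Lemma 1 (Gradient Decoupling).** *The weights can be generated so that*
$$\nabla F(e)=GR+e\zeta^\top,\qquad\|R-I\|\prec m^{-1/2},\qquad\|\zeta\|\prec1,\tag{1}$$
*with $G$ Gaussian. If there is a hidden layer, then also*
$$W=\widetilde W+U(G-\widetilde W^\top U)^\top P.\tag{2}$$
*Here $\widetilde W$ is Gaussian, and $\widetilde W$, $G$ and the later weights are independent. The matrix $U$ has orthonormal columns and is a function of $z=\widetilde We$ and the later weights. For a single output, $R$ is a number $\sigma\ge0$, and $U$ is supported on $\{j:z_j>0\}$.*

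For the rest of the section, $F$ has a single output. Its *remainder* is
$$\operatorname{Rem}_F(h)=F(e+h)-F(e)-\langle\nabla F(e),h\rangle.$$
The remainder of one ReLU at $z\neq0$ is $\chi(z,u)=(-\operatorname{sgn}(z)u-|z|)_+$. With $b=\nabla F'(e')$, define
$$N(u)=\frac1\nu\sum_jb_j\chi(z_j,u_j),\qquad\delta(u)=\frac{(z+u)_+-z_+}{\nu}.$$
Expanding $F'$ at $e'$ gives
$$\operatorname{Rem}_F(h)=N(Wh)+\operatorname{Rem}_{F'}(\delta(Wh)).\tag{3}$$
The remainder is governed by
$$\tau(r,\omega)=\min\{1,\ r+(\omega^2/m)^{1/3}\},\qquad\Psi(r,\omega)=\omega\sqrt{\tau(r,\omega)}.$$
Intuitively, $\tau$ is the fraction of neurons whose sign a perturbation can change. The function $\Psi$ is nondecreasing, and $\Psi(\lambda r,\lambda\omega)\le\lambda^{3/2}\Psi(r,\omega)$ for $\lambda\ge1$.

**Theorem 1 (Uniform Linearization).** *Let $(K,r,\omega)$ be independent of the weights, with $\operatorname{rad}(K)\le r$ and $w(K)\le\omega$. Let $u_h=Wh+\eta_h$, where the $\eta_h$ are arbitrary random vectors with $\sup_{h\in K}\|\eta_h\|\prec\omega$. Then*
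$$\sup_{h\in K}|N(u_h)|+\sup_{h\in K}|\operatorname{Rem}_{F'}(\delta(u_h))|\prec\Psi(r,\omega).$$
*In particular, $\sup_K|\operatorname{Rem}_F|\prec\Psi(r,\omega)$.*

The vectors $\eta_h$ allow the set to depend on the gradient.

**Corollary 1.** *In the setting of Lem. 1, let $(K,r,\omega)$ be a function of $G$. If $\operatorname{rad}(K)\le r$, $w(K)\le\omega$ and $\sup_{h\in K}|\langle G,h\rangle|\le\omega$, then $\sup_K|\operatorname{Rem}_F|\prec\Psi(r,\omega)$.*

## 4 Optimal Sound & Complete Certifications

The *margins* are the functions $F_c-F_j$ for $j\ne c$. The following quantity records whether one coordinate can increase all of them simultaneously.

**Definition 1 (Oriented Intervals).** The *alignment* of coordinate $i$ is
$$\varphi_i=\max_{s=\pm1}\ \min_{j\ne c}\ s\,\partial_i(F_c-F_j)(e),$$
and its *orientation* $s_i$ is a maximizing sign. For $0<t\le1/8$, define
$$I_\alpha(t)=\mathbf x+\prod_is_i\Big[-\frac tg,\ t\Big],\qquad I_v(t)=\mathbf x+\prod_is_i\Big[-\frac t{\sqrt n},\ \frac t{\sqrt n}+t\min\{1,(\varphi_i)_+\}^6\Big].$$

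### 4.1 Minimum Edge Length for Two Classes

**Theorem 2.** *For $k=2$,*
$$\alpha^*=\Theta_P\big(g/\sqrt d\big)=\Theta_P\big(\min\{m^{1/4}d^{-1/2},\ d^{-3/14}\}\big).$$
*Moreover, $I_\alpha(t)$ is sound for some $t=\Omega_P(g/\sqrt d)$.*

The following informal calculation explains the exponents. Orient a cube of normalized side $a$ along the gradient. Moving the $\beta d$ coordinates with the smallest derivatives increases the margin by about $a\beta^2d$. These moves form a set with $r=a\sqrt{\beta d}$ and $\omega=a\beta d$, so the nonlinearity can decrease the margin by $\omega\sqrt\tau$. The two effects balance when $\tau=\beta^2$.

The cube is critical when their common size equals the margin, which has order $1$. For $a=g/d$ this means $\beta=g^{-1/2}$ and $\tau\approx1/g$. Our choice of $g$ is exactly the one for which
$$\max\{g^{3/4}d^{-1/2},\ (g/m)^{1/3}\}=1/g.\tag{4}$$

The upper bound needs a further argument, since an interval may choose its orientation to counteract the nonlinearity. The next statement excludes this.

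**Proposition 1.** *Let $F$ have a single output. For all $\varepsilon,M>0$ there is $A$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. For every $s'\in\{\pm1\}^d$, some $h\in\prod_is'_i[0,Ag/d]$ satisfies $F(e+h)<F(e)-M$.*

The proof finds a set of coordinates on which both directions are harmful. A short step down loses through the gradient. A long step up activates many neurons that have a negative effect on the output.

### 4.2 More Classes, Volume & Perimeter

With $k$ classes, only a fraction of about $2/k$ of the coordinates have positive alignment. The others restrict the minimum edge, while the volume still benefits from the aligned ones.

**Theorem 3.** *For $k\ge2$, we have $\rho^*=\Theta_P(d^{-1/2})$. For $k\ge3$, also $\alpha^*=\Theta_P(d^{-1/2})$.*

**Theorem 4.** *For $k\ge2$, the interval $I_v(t)$ is sound for some $t=\Omega_P(\sqrt{n/d})$. For such $t$,*
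$$v(I_v(t))^{1/d}=\Omega_P\big(n^{1/k}d^{-1/2}\big),\qquad\pi(I_v(t))/d=\Omega_P\big(\sqrt{n/d}\big).$$
*If $m\ge d$, these bounds are optimal: $(v^*)^{1/d}=\Theta_P(d^{1/k-1/2})$ and $\pi^*/d=\Theta_P(1)$.*

Thus a wide two-class MLP has a sound interval whose typical edge has constant length, although adversarial examples lie at distance $d^{-1/2}$. The intervals of Th. 2 and Th. 4 also contain a sphere around $\mathbf x$ of the optimal order.

### 4.3 Polyhedral & Complete Certifications

Polyhedral certifications are proposed as future work in [16]. For $m\ge d$, they exceed every sound interval by a factor of order $d^{1/2-1/k}$ per dimension.

**Proposition 2.** *For $k\ge2$, there is a convex polytope in $\mathbb F$ that contains $\mathbf x$, has at most $2kd$ facets, consists of points of class $c$, and satisfies $\mathrm{volume}^{1/d}=\Omega_P(\sqrt{n/d})$.*

**Proposition 3.** *W.h.p., the only complete interval certification is $\mathbb F$.*

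The ten-class MNIST experiments of [16] show a small gain in minimum edge length and almost trivial complete certifications. This agrees with Th. 3 and Prop. 3, although those networks and inputs lie outside our model.

## 5 Computing the Certifications

Each family in Def. 1 is a chain in the interval lattice, so soundness is monotone along it. We assume an exact soundness oracle.

> **Algorithm 1: OrientedSearch**
>
> 1. Compute $c$ and $\nabla F(e)$, and from them all $\varphi_i$ and $s_i$.
> 2. If $k=2$ and the objective is $\alpha$, use the chain $I_\alpha$. Otherwise use $I_v$.
> 3. By dichotomic search, find the largest $t\in\{2^{-j}:3\le j\le3+\lceil\log_2d\rceil\}$ whose interval is sound.
> 4. Return that interval, or $[\mathbf x,\mathbf x]$ if there is none.

**Corollary 2.** *On every MLP, Algorithm 1 returns a sound interval after $O(\log\log d)$ oracle calls. On random MLPs, its approximation ratio is $O_P(1)$ for $\alpha$. If $m\ge d$, the same holds for $v^{1/d}$ and $\pi$.*

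Indeed, for large $n$ the grid reaches below the values of $t$ in Th. 2 and Th. 4, and rounding loses a factor of at most $2$. For $k\ge3$, use $\alpha(I_v(t))\ge2t/\sqrt n$ and Th. 3. (Where the Jacobian is undefined, any values may be used in Step 1.) The output can afterwards be expanded to a maximal interval as in [16], which preserves the guarantee.

## 6 Conclusions & Future Work

For random MLPs, the value of general intervals depends on the width, the number of classes and the objective. The gradient at the input already identifies an interval of the optimal order.

The minimum edge length is settled for all widths. For volume and perimeter with $m<d$, we have proved only the lower bounds. Our analysis assumes untrained weights, zero biases, equal hidden widths and an input away from the faces of $\mathbb F$. The main remaining question is whether the same exponents persist after training.

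## A Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** We use induction on the depth. With no hidden layer, take $G=W^\top$, $R=I$ and $\zeta=0$.

Otherwise, draw $\widetilde W$, $G$ and the later weights independently. Let $D=\operatorname{diag}(\mathbf 1[z_j>0])$ and $\Gamma=D\nabla F'(e')/\nu$. Take a polar decomposition $\Gamma=UR$, and define $W$ by (2). For one output, $U$ is the direction of $\Gamma$, or $e'$ if $\Gamma=0$.

We have $We=z$. Given $z$ and the later weights,
$$WP=(I-UU^\top)\widetilde WP+UG^\top P$$
has the law of $\widetilde WP$. Hence $W$ is Gaussian and independent of the later weights. Furthermore,
$$\nabla F(e)=W^\top\Gamma=(PG+ez^\top U)R.$$
By homogeneity, $\Gamma^\top z=F(e)$. So (1) holds with $\zeta=F(e)-RG^\top e$, once we bound $R$.

By induction, $\nabla F'(e')=G'R'+e'\zeta'^\top$, with $G'$ Gaussian and independent of $z$. Computing variances gives
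$$\|G'^\top DG'-\tfrac m2I\|\prec\sqrt m,\qquad|\nu^2-\tfrac m2|\prec\sqrt m,\qquad\|G'^\top e'\|\prec1.$$
Expanding $R^2=\Gamma^\top\Gamma$ and using $De'=e'$ yields $\|R^2-I\|\prec m^{-1/2}$. Since $R$ is positive semidefinite, $\|R-I\|\le\|R^2-I\|$. ∎

**Proof of Theorem 1.** Condition on $(K,r,\omega)$. We may assume $0\in K$ and $r\le2\omega$. By (R) and the scaling of $\Psi$, it suffices to bound both suprema over
$$u\in\mathcal U=\{Wh+\eta:\ h\in K,\ \|\eta\|\le\omega\}.$$
Write $\tau=\tau(r,\omega)$. If $\tau<1$, then
$$r\le\tau,\qquad\omega\le\tau^{3/2}\sqrt m.\tag{5}$$

*Step 1: the later layers.* By (T2), $Q:=\sup_{\mathcal U}\|u\|/\sqrt m\prec r+\omega/\sqrt m$. For fixed $\gamma$, the vector $W^\top\gamma$ is $\|\gamma\|$ times a Gaussian vector, so $\mathbb Ew(\mathcal U)\le2\sqrt m\,\omega$. With (T1), this gives
$$\operatorname{rad}(\delta(\mathcal U))\prec r+\omega/\sqrt m,\qquad w(\delta(\mathcal U))\prec\omega.\tag{6}$$
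The set $\delta(\mathcal U)$ is determined by $W$. If $F'$ is linear, its remainder is zero. Otherwise, induction on the depth, conditionally on $W$, gives
$$\sup_{\delta(\mathcal U)}|\operatorname{Rem}_{F'}|\prec\Psi(r+\omega/\sqrt m,\ \omega)\le2\Psi(r,\omega).$$

*Step 2: the radial part of $N$.* By Lem. 1, $b=\sigma'G'+\zeta'e'$, where $\sigma',|\zeta'|\prec1$ and $G'$ is Gaussian and independent of $W$. Since $\chi(z,u)\le|u|$ and $|z|\chi(z,u)\le u^2$,
$$\nu^{-1}\sum_je'_j\chi(z_j,u_j)\lesssim\min\{Q,Q^2\}.$$
Always $Q\prec\omega$. If $\tau<1$, then also $Q\prec\tau$. So this part is $\prec\omega\sqrt\tau$. It remains to show
$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_jG'_j\chi(z_j,u_j)\Big|\lesssim\omega\sqrt{\tau m}.\tag{7}$$

Write $G'_j=\epsilon_j|G'_j|$. If $\tau=1$, let $B_0$ contain all neurons. Otherwise, partition them into
$$B_0=\{j:|z_j|\le\tau|G'_j|\},\qquad B_l=\{j:2^{l-1}\tau|G'_j|<|z_j|\le2^l\tau|G'_j|\}\quad(l\ge1).$$
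The signs $\epsilon_j$ are independent of $W$ and of the magnitudes $|G'_j|$. Since the density of $z_j$ is bounded,
$$\mathbb E|B_l|\lesssim2^l\tau m,\qquad\mathbb E\sum_{j\in B_0}G_j'^2(1+z_j^2)\lesssim\tau m.$$

*Step 3: the block $B_0$.* By (T1), its contribution to (7) is at most a constant times $\mathbb E\sup_{\mathcal U}|\sum_{B_0}G'_ju_j|$. With $W_j$ the $j$-th row, write
$$u_j=z_j\langle e,h\rangle+\langle PW_j,h\rangle+\eta_j.$$
The first term contributes at most $r\,\mathbb E|\sum_{B_0}G'_jz_j|\lesssim r\sqrt{\tau m}$. Each of the other two contributes at most $\omega\,\mathbb E(\sum_{B_0}G_j'^2)^{1/2}\lesssim\omega\sqrt{\tau m}$. For the second, this holds because $WP$ is independent of $(z,G')$. For the third, it is Cauchy–Schwarz.

*Step 4: the blocks $B_l$, $l\ge1$.* Let $t_j=(-\operatorname{sgn}(z_j)u_j)_+$. As a function of $t_j^2$, the quantity $|G'_j|\chi(z_j,u_j)=|G'_j|(t_j-|z_j|)_+$ has Lipschitz constant $|G'_j|/(2|z_j|)\le(2^l\tau)^{-1}$. By (T1), the block contributes at most a constant times
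$$(2^l\tau)^{-1}\,\mathbb E\sup_{\mathcal U}\Big|\sum_{j\in B_l}\epsilon_jt_j^2\Big|.$$

Condition on the set $B_l$, and let $M=|B_l|$. Membership depends only on the direction of the planar Gaussian $(z_j,G'_j)$. Its length is independent of that direction and dominates $|z_j|$. Hence the rows in $B_l$ are i.i.d., with $\|\langle W_j,h\rangle\|_{\psi_2}\lesssim\|h\|$. So (T3) applies to $f_h(W_j)=(-\operatorname{sgn}(z_j)\langle W_j,h\rangle)_+$.

Apply (T3) separately to the indices with $\epsilon_j=1$ and with $\epsilon_j=-1$. Using $\mathbb Ef_h^2\lesssim r^2$ and $\mathbb E|\sum\epsilon_j|\le\sqrt M$, we obtain
$$\mathbb E\sup_h\Big|\sum_{B_l}\epsilon_jf_h^2(W_j)\Big|\lesssim\omega^2+\sqrt M\,r\omega,\qquad\mathbb E\sup_h\sum_{B_l}f_h^2(W_j)\lesssim\omega^2+Mr^2.$$
Since $|t_j-f_h(W_j)|\le|\eta_j|$, replacing $f_h^2(W_j)$ by $t_j^2$ changes the signed sum by at most $\omega^2+2\omega(\sum_{B_l}f_h^2(W_j))^{1/2}$. In expectation, this is again $\lesssim\omega^2+\sqrt M\,r\omega$.

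Summing over $l$ and using (5),
$$\sum_{l\ge1}\frac{\omega^2+r\omega\sqrt{2^l\tau m}}{2^l\tau}\lesssim\frac{\omega^2}\tau+r\omega\sqrt{\frac m\tau}\le2\omega\sqrt{\tau m}.$$
This proves (7). ∎

**Proof of Corollary 1.** We may assume there is a hidden layer. By (2), $Wh=\widetilde Wh+\eta_h$ with
$$\eta_h=U\big(\langle G,h\rangle-\langle G,e\rangle\langle e,h\rangle-\langle P\widetilde W^\top U,h\rangle\big).$$
Given $G$, $z$ and the later weights, $P\widetilde W^\top U$ has the law of $P\gamma$. Also $|\langle G,e\rangle|\prec1$ and $|\langle e,h\rangle|\le2\omega$. Hence $\sup_K\|\eta_h\|\prec\omega$.

The maps $N$ and $\delta$ depend on the first matrix only through $z$. So the claim follows from (3) and Th. 1, applied to $\widetilde W$. ∎

### A.2 Proofs of Section 4.1

**Proof of Proposition 1.** We choose constants $\theta\ge24$, then $B$, then $A\ge1$, and finally take $n$ large. The constants in $\prec$ and $\lesssim$ will not depend on $\theta,B,A$. Put
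$$q=\lceil d/\sqrt g\rceil,\quad a=Ag/d,\quad\beta=B/\sqrt g,\quad r=a\sqrt q,\quad\omega=aq,\quad\tau=\tau(r,\omega).$$
By (4), for large $n$,
$$A\sqrt g\le\omega\le2A\sqrt g,\qquad A^{2/3}/g\le\tau\le4A/g,\qquad\omega\sqrt\tau\ge A^{4/3}.\tag{8}$$
Thus $\tau\to0$ and $\tau m\to\infty$. We may assume $\theta\sqrt\tau\le1$, $\theta\le\sqrt m$, $\beta\le1/2$ and $q\le d/18$.

*Step 1: generating the MLP.* Draw a Gaussian matrix $\widetilde W$ and Gaussian vectors $G,H\in\mathbb R^d$ independently, and set $z=\widetilde We$. Generate $F'$ at $e'$ by Lem. 1, using fresh randomness. Then $b=\sigma'G'+\zeta'e'$, with $G'$ independent of $(\widetilde W,G,H)$. Define $U$ as in the proof of Lem. 1, and let
$$J=\{j:-\tau\le z_j<0,\ -2\le G'_j\le-1\},\qquad V=\mathbf 1_J/\sqrt{|J|},$$
with $V=0$ if $J$ is empty. The vectors $U$ and $V$ have disjoint supports. Set
$$W=\widetilde W+U(G-\widetilde W^\top U)^\top P+V(H-\widetilde W^\top V)^\top P.$$
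Given $z$ and the fresh randomness, this resamples two orthogonal components of $\widetilde WP$. As in Lem. 1, the MLP therefore has the correct law, and $\nabla F(e)=\sigma G+\zeta e$.

Let $T$ consist of the first $q$ indices with $G_i\in[\beta,2\beta]$ and $H_i\in[\theta,2\theta]$. If $B$ is large in terms of $\theta$, the expected number of such indices is at least $2q$. So w.h.p. $T$ exists and
$$c_0\tau m\le|J|\le\tau m,\qquad\sigma,\sigma'\in[\tfrac12,2],\qquad\nu\le\sqrt m,\qquad|\zeta|r\le1.$$
All estimates below are restricted to this event. For $j\in J$ we have $e'_j=0$, so $b_j\le-1/2$.

Let $K=[-a,a]^T$, with the other coordinates zero. It is independent of $\widetilde W$ and the later weights. It satisfies $\operatorname{rad}(K)=r$ and $w(K)\le\omega$. On $K$ we have $|\langle G,h\rangle|\le\omega$ and $|\langle H,h\rangle|\le2\theta\omega$. The computation in Cor. 1, applied to both $U$ and $V$, gives
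$$Wh=u_h+\langle H,h\rangle V,\qquad u_h=\widetilde Wh+\eta_h,\qquad\sup_K\|\eta_h\|\prec\omega,\tag{9}$$
with $\eta_h$ linear in $h$.

*Step 2: short steps.* Apply Th. 1 to $\widetilde W$ and $K/A$, absorbing $\langle H,h\rangle V$ into the error vector. By (4),
$$\sup_{K/A}|\operatorname{Rem}_F|\prec\Psi(r/A,\ \theta\omega/A)\lesssim\theta^{3/2}.\tag{10}$$

*Step 3: long steps.* We claim that there is a random $\Lambda\prec1$ such that
$$\operatorname{Rem}_F(a\mathbf 1_S)\le-(c_0\theta-\Lambda)\,\omega\sqrt\tau\quad\text{for all }S\subseteq T\text{ with }|S|\ge q/2.\tag{11}$$
Let $h=a\mathbf 1_S$ and $\mu=\langle H,h\rangle\in[\theta\omega/2,\ 2\theta\omega]$. By (3) and (9),
$$\operatorname{Rem}_F(h)=N(u_h)+\operatorname{Rem}_{F'}(\delta(u_h+\mu V))+\big[N(u_h+\mu V)-N(u_h)\big].$$
By Th. 1, the first term is $\prec\omega\sqrt\tau$ in absolute value, uniformly in $h$.

*The second term.* Fix $\lambda\ge1$. Let $\mathcal U=\{\widetilde Wh+\eta:h\in K,\ \|\eta\|\le\lambda\omega\}$ and
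$$K'=\{\delta(u+\mu V):u\in\mathcal U,\ |\mu|\le2\theta\omega\}.$$
Given $(\widetilde W,G,H)$, the set $K'$ is a function of $G'$. Arguing as for (6), and using (5),
$$\operatorname{rad}(K')\prec r+\frac{(\lambda+\theta)\omega}{\sqrt m}\lesssim\lambda\tau,\qquad w(K')\prec\lambda\omega+\frac{\theta\omega}{\sqrt m}\lesssim\lambda\omega.$$
The vector $G'$ is independent of $\delta(\mathcal U)$, and $|G'_j|\le2$ on $J$. Hence
$$\sup_{y\in K'}|\langle G',y\rangle|\le\sup_{u\in\mathcal U}|\langle G',\delta(u)\rangle|+\frac{4\theta\omega\sqrt{|J|}}\nu\prec\lambda\omega+\theta\sqrt\tau\,\omega\lesssim\lambda\omega.$$
Cor. 1, applied to $F'$, gives $\sup_{K'}|\operatorname{Rem}_{F'}|\prec\Psi(\lambda\tau,\lambda\omega)\lesssim\lambda^{3/2}\omega\sqrt\tau$. By (9) and (R), the second term is also uniformly $\prec\omega\sqrt\tau$ in absolute value.

*The third term.* Let $\xi=\theta\omega/(2\sqrt{|J|})$ and $\Delta(y)=(y+\xi)_+-y_+$. The function $\Delta$ is nonnegative, nondecreasing and $1$-Lipschitz. For $j\in J$ we have $\chi(z_j,u)=(z_j+u)_+$, $\mu V_j\ge\xi$ and $b_j/\nu\le-1/(2\sqrt m)$. Also $z_j(1+\langle e,h\rangle)\ge-2\tau$, because $r\le1$. So the third term is at most
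$$-\frac1{2\sqrt m}\Big(\sum_{j\in J}\Delta\big(-2\tau+\langle P\widetilde W_j,h\rangle\big)-\sqrt{|J|}\,\|\eta_h\|\Big).\tag{12}$$
Given $z,G',G,H$, the vectors $P\widetilde W_j$ are independent copies of $P\gamma$. By symmetrization and (T1), the sum in (12) differs from its mean by $\prec\omega\sqrt{|J|}$, uniformly on $K$.

We next show that each summand has mean at least $c_0\xi$. Note that $\Delta(y)\ge\xi/2$ for $y\ge-\xi/2$, and that
$$\|Ph\|^2\ge a^2|S|(1-9q/d)\ge r^2/4.$$

- If $r\ge\tau/2$, then $\langle P\widetilde W_j,h\rangle$ has standard deviation at least $\tau/4$. It exceeds $2\tau$ with probability bounded below by an absolute constant.
- If $r<\tau/2$, then $\omega\ge(\tau/2)^{3/2}\sqrt m$, so $\xi\ge\theta\tau/6\ge4\tau$. It now suffices that $\langle P\widetilde W_j,h\rangle\ge0$, which has probability $1/2$.

The mean of the sum is therefore at least $c_0\theta\omega\sqrt{|J|}$. Since $|J|$ has order $\tau m$, (11) follows.

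*Step 4: conclusion.* By (8) and (11), we can choose $\theta$ so that, except with probability $\varepsilon/4$, all the remainders in (11) are at most $-A^{4/3}$. By (10), there is a number $\Lambda_0$, independent of $A$ and $B$, such that $\sup_{K/A}|\operatorname{Rem}_F|\le\Lambda_0$ except with probability $\varepsilon/4$.

On the remaining event, let $s'$ be arbitrary. It is constant on some $S\subseteq T$ with $|S|\ge q/2$.

- If $s'=-1$ on $S$, take $h=-(a/A)\mathbf 1_S$. Then $F(e+h)-F(e)\le-B/4+1+\Lambda_0$. This is less than $-M$ for large $B$.
- If $s'=+1$ on $S$, take $h=a\mathbf 1_S$. Then $F(e+h)-F(e)\le8AB+1-A^{4/3}$. This is less than $-M$ for large $A$. ∎

**Proof of Theorem 2.** The function $f=(F_1-F_2)/\sqrt2$ is a normalized random MLP with one output, and its sign determines the class.

*Upper bound.* Choose $M$ with $\Pr[|f(e)|>M]\le\varepsilon$, and apply Prop. 1 to $f$ and to $-f$. An interval containing $\mathbf x$ with all edges at least $2Ag/\sqrt d$ contains a normalized cube $\prod_is'_i[0,Ag/d]$. With probability at least $1-3\varepsilon$, every such cube contains a point of the other class.

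*Lower bound.* Let $a=Ag/d$, where now $A\le1$ is small. It suffices to show that the normalized box $\prod_is_i[-a/g,a]$ is sound with probability $1-O(A^{c_0})-o(1)$.

Write $\nabla f(e)=\sigma G+\zeta e$. For $j\ge0$, put $\beta=2^j/\sqrt g$, so that $a\beta^2d=A4^j$. Define
$$K_j=\Big\{h:\ \|h\|_\infty\le a,\ \sum_i|G_i||h_i|\le A4^j\Big\}.$$
For $h\in K_j$ and any vector $y$,
$$\sum_i|y_i||h_i|\le a\beta d+a\sum_i\big(|y_i|-|G_i|/\beta\big)_+.$$
The $i$-th summand on the right has mean at most $\beta y_i^2$. Taking $y$ Gaussian gives $w(K_j)\prec a\beta d$. Taking $y=\mathbf 1$ and using $\|h\|^2\le a\|h\|_1$ gives $\operatorname{rad}(K_j)\prec a\sqrt{\beta d}$. Finally,
$$\sup_{K_j}|\langle G,h\rangle|\le\min\{a\beta^2d,\ a\|G\|_1\}\prec a\beta d.$$
By Cor. 1 and (4),
$$\sup_{K_j}|\operatorname{Rem}_f|\prec\Psi\big(A2^{j/2}g^{3/4}d^{-1/2},\ A2^j\sqrt g\big)\lesssim(A2^j)^{4/3}.$$
Thus, on $\mathcal E$, we have $\sup_{K_j}|\operatorname{Rem}_f|\le A4^j/8$ for all $j$, except with probability
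$$\sum_jC\big(A^{1/3}2^{-2j/3}\big)^{c_0}\lesssim A^{c_0/3}.$$
W.h.p. also $\sigma\ge1/2$. Considering the least $j$ with $h\in K_j$, we obtain
$$|\operatorname{Rem}_f(h)|\le\sigma\sum_i|G_i||h_i|+A/8\qquad\text{whenever }\|h\|_\infty\le a.$$
For $h$ in the oriented box,
$$\operatorname{sgn}(f(e))\langle\nabla f(e),h\rangle\ge\sigma\sum_i|G_i||h_i|-|\zeta|a\sqrt d-\frac{2A}d\|\nabla f(e)\|_1.$$
The last two terms are $\prec A$ in absolute value. So the largest decrease of $\operatorname{sgn}(f(e))f$ on the box is less than $\sqrt A$, except with probability $O(A^{c_0})+o(1)$. Since $\Pr[|f(e)|\le\sqrt A]\le\sqrt A+o(1)$, the claim follows. ∎

### A.3 Proofs of Sections 4.2 and 4.3

Since $F(e)$ is Gaussian, all margins at $e$ are $\Theta_P(1)$. Let $\operatorname{Rem}^*=2\max_j|\operatorname{Rem}_{F_j}|$, which bounds the remainder of every margin. We need two auxiliary lemmas.

**Lemma 2.** *For $0<p\le1$, let $K(a,p)=\{h:\|h\|_\infty\le a,\ \|h\|_1\le apd\}$. If $a=A\sqrt n/d$, then*
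$$\sup_{K(a,p)}\operatorname{Rem}^*\prec(A^{4/3}+A^{3/2})\sqrt n\,p^{6/5}.$$

*Proof.* The radius is at most $a\sqrt{pd}\le A\sqrt p$. For $y=\sqrt{2\log(2/p)}$ we have
$$|\langle\gamma,h\rangle|\le y\,apd+a\sum_i(|\gamma_i|-y)_+.$$
Hence the Gaussian complexity satisfies $\omega\lesssim A\sqrt n\,p\sqrt{\log(2/p)}$. It follows that $\tau\lesssim(A+A^{2/3})\sqrt p$. Apply Th. 1 to each output, and use $p^{5/4}\sqrt{\log(2/p)}\lesssim p^{6/5}$. ∎

**Lemma 3.** *There are sets $S_+,S_-$ of coordinates, with $\pm\varphi_i\ge1/(2\log n)$ on $S_\pm$, such that*
$$\Big||S_+|-\frac{2d}k\Big|+\Big||S_-|-\Big(1-\frac2k\Big)d\Big|\prec\frac d{\log n},\qquad\sum_{i\in S_+\cup S_-}\Big(\log\frac1{|\varphi_i|}\Big)_+\prec d.$$
*W.h.p., at least $c_0d$ coordinates have $\varphi_i\ge1$. If $k\ge3$, then w.h.p. at least $c_0d$ have $\varphi_i\le-1$.*

*Proof.* By a union bound, it suffices to treat each fixed index $c$. Let $\varphi_i^0$ be the alignment computed from $G$ instead of $\nabla F(e)$. These variables are i.i.d.

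We have $\varphi_i^0>0$ exactly when $G_{ic}$ is the largest or the smallest entry of its row, which has probability $2/k$. Moreover, $|\varphi_i^0|$ is one of the numbers $|G_{ic}-G_{ij}|$ with $j\ne c$. Hence $\Pr[|\varphi_i^0|\le y]\lesssim y$, and $\mathbb E(\log(1/|\varphi_i^0|))_+\lesssim1$.

The alignment is a Lipschitz function of the row, so (1) gives $\sum_i|\varphi_i-\varphi_i^0|\prec d/\sqrt n$. Define
$$S_\pm=\{i:\ \pm\varphi_i^0\ge1/\log n,\ \ |\varphi_i-\varphi_i^0|\le1/(2\log n)\}.$$
The errors in the cardinalities are $\prec\sqrt d+d/\log n+d\log n/\sqrt n\lesssim d/\log n$. On these sets $|\varphi_i|\ge|\varphi_i^0|/2$, which bounds the logarithmic sum. The last two claims follow because $\Pr[\varphi_i^0\ge2]>0$ and, for $k\ge3$, $\Pr[\varphi_i^0\le-2]>0$. ∎

We will also use the following consequence of Def. 1:
$$\text{for every }i\text{ and every sign }s'_i,\text{ some }j\ne c\text{ satisfies }s'_i\,\partial_i(F_c-F_j)(e)\le\varphi_i.\tag{13}$$

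**Proof of Theorem 4.** *Soundness.* Let $a=A\sqrt n/d$ with $A\le1/8$ small, and let $t=a\|\mathbf x\|$. A normalized point of $I_v(t)$ has the form $h=h^0+h^1$, where
$$\|h^0\|_\infty\le A/d,\qquad h^1_i=as_iy_i,\qquad0\le y_i\le\min\{1,(\varphi_i)_+\}^6.$$
Let $\bar y$ be the average of the $y_i$. By Jensen's inequality, $h^1$ increases the linear part of every margin by at least
$$a\sum_i\varphi_iy_i\ge a\sum_iy_i^{7/6}\ge A\sqrt n\,\bar y^{7/6}.$$
By (1), the linear effect of $h^0$ is uniformly $\prec A$.

Apply Lem. 2 for every $p\in\{1,\frac12,\frac14,\dots\}$. On $\mathcal E$, except with probability $\sum_pC(A^{1/3}p^{1/30})^{c_0}\lesssim A^{c_0/3}$, we have
$$\sup_{K(2a,p)}\operatorname{Rem}^*\le A\sqrt n\,(p/2)^{7/6}\quad\text{for all these }p.$$
Take the least such $p\ge\max\{\bar y,n^{-1/2}\}$. Then $h\in K(2a,p)$, so $\operatorname{Rem}^*(h)\le A\sqrt n\,\bar y^{7/6}+A$. On this event, the largest decrease of any margin on the box is $\prec A$. The failure probability is therefore arbitrarily small for small $A$ and large $n$.

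*Size.* Every edge is at least $t/\sqrt n$, and the edges in $S_+$ are at least $t\min\{1,\varphi_i\}^6$. By Lem. 3,
$$\frac{\log v(I_v(t))}d\ge\log\frac t{\sqrt n}+\frac{|S_+|}{2d}\log n-O_P(1)\ge\log\frac{t\,n^{1/k}}{\sqrt n}-O_P(1).$$
Lem. 3 also gives $\pi(I_v(t))\ge c_0dt$ w.h.p.

*Optimality.* Let $m\ge d$. Edges are at most $1$, which settles the perimeter, and the volume for $k=2$. So let $k\ge3$, and choose $M$ such that all margins at $e$ are below $M-1$, except with probability $\varepsilon$. By Lem. 2, w.h.p. $\operatorname{Rem}^*\le1$ on
$$\{h:\ \|h\|_\infty\le4/\sqrt d,\ \|h\|_1\le2M\log d\}.\tag{14}$$

Let $I$ be any sound interval, with normalized edge lengths $2a_i$. It contains a normalized box $\prod_is'_i[0,a_i]$. We claim that
$$\sum_{i\in S_-}a_i|\varphi_i|\le kM.$$
Suppose not. Group the coordinates of $S_-$ by the class $j$ given in (13). Some group has $\sum a_i|\varphi_i|\ge M$. Choose $h$ in the box, supported on this group, with $\sum|h_i||\varphi_i|=M$. Then $h$ lies in (14), and the margin against $j$ decreases by at least $M-1$. This contradicts soundness.

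By the arithmetic-geometric mean inequality and Lem. 3,
$$\sum_{i\in S_-}\log a_i\le|S_-|\log\frac{kM}{|S_-|}+O_P(d).$$
The edges of $I$ are at most $2\sqrt d\,a_i$ on $S_-$, and at most $1$ elsewhere. Since $|S_-|=(1-2/k)d+O_P(d/\log d)$, we conclude, uniformly in $I$, that
$$\frac{\log v(I)}d\le-\Big(\frac12-\frac1k\Big)\log d+O_P(1).\qquad∎$$

**Proof of Theorem 3.** The interval of Th. 4 contains a sphere of radius $t/\sqrt n=\Omega_P(d^{-1/2})$. This gives both lower bounds.

For fixed $M$, the normalized cube $\|h\|_\infty\le M/d$ lies in $K(\sqrt n/d,\ M/\sqrt n)$. By Lem. 2, $\operatorname{Rem}^*\prec M^{6/5}n^{-1/10}$ on this cube.

For spheres, take $h_i=-s_iM/d$ where $\varphi_i\ge1$, and $h_i=0$ elsewhere. By Lem. 3, w.h.p. every margin decreases by at least $c_0M-1$.

For $k\ge3$, consider any cube $\prod_is'_i[0,M/d]$. By Lem. 3, one class $j$ satisfies (13) for at least $c_0d/k$ coordinates with $\varphi_i\le-1$. Moving those coordinates to their endpoints decreases that margin by at least $c_0M/k-1$.

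In both cases the decrease exceeds the margin, except with a probability that is arbitrarily small for large $M$. So $\rho^*=O_P(d^{-1/2})$, and $\alpha^*=O_P(d^{-1/2})$ for $k\ge3$. ∎

**Proof of Proposition 2.** Let $a=A\sqrt n/d$ with $A\le1/4$ small. In normalized coordinates, define
$$\Pi=\Big\{h:\ \|h\|_\infty\le a,\quad\langle\nabla(F_c-F_j)(e),h\rangle\ge\tfrac d8\|h\|_\infty\ \text{ for all }j\ne c\Big\}.$$
This is a convex polytope that contains $0$ and has at most $2kd$ facets.

If $h\in\Pi$ and $2^{-l-1}a<\|h\|_\infty\le2^{-l}a$, the linear part of each margin increases by at least $2^{-l}A\sqrt n/16$. By Lem. 2 with $p=1$, the remainder on this shell is $\prec(2^{-l}A)^{4/3}\sqrt n$. A union bound over $l\ge0$ shows that no margin decreases anywhere on $\Pi$, except with probability $O(A^{c_0})+o(1)$.

Let $h^\circ_i=\frac a2\operatorname{sgn}(G_{ic})$. By (1) and the law of large numbers, w.h.p. every $j\neq c$ satisfies
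$$\langle\nabla(F_c-F_j)(e),h^\circ\rangle\ge0.39\,ad,\qquad\|\nabla(F_c-F_j)(e)\|_1\le1.2\,d.$$
Hence $\Pi$ contains the cube of side $a/4$ centered at $h^\circ$. In the original coordinates, this side is at least $A\sqrt{n/d}/16$. ∎

**Proof of Proposition 3.** Let $K$ consist of the vectors with at most one nonzero entry, of magnitude at most $4/\sqrt d$. Then $w(K)\lesssim\sqrt{\log d/d}$. By (1) and Th. 1, every margin changes by $\prec\sqrt{\log d/d}$, uniformly on $K$.

So w.h.p., resetting any single coordinate of $\mathbf x$ to $0$ or to $1$ preserves the class. A complete interval contains all these points, and therefore equals $\mathbb F$. ∎
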